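\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Th}{\widehat\Theta}
\newcommand{\Ts}{\Theta_\star}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Regret}{\mathsf{Regret}}

\title{Polynomial Time Can Cost Exponential Regret\\ in Adaptive Control of the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive control of the Linear Quadratic Regulator (LQR) when the learner starts from an estimate of the dynamics, a bound on its error, and a bound on the optimal cost. Assuming that one-way functions exist, we construct $n$-dimensional instances, with all parameters polynomial in $n$, that separate information from computation. Regret $\poly(n)\cdot\widetilde O(\sqrt T)$ is attainable on every system consistent with the given information, yet every polynomial-time learner incurs regret $2^{n^{\Omega(1)}}$ within $n$ steps. The successful learner is efficient except for one call to the standard optimistic subroutine. The separation persists when the estimate comes from least squares on independent samples. We also determine when the optimistic subroutine becomes tractable as data accumulate. If the smallest eigenvalue of the design matrix grows like $T^\alpha$, then solving it to the required accuracy $T^{-1/2}$ takes polynomial time for $\alpha>1/3$ and is NP-hard for $\alpha<1/3$.
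\end{abstract}

\section{Introduction}

Computation has been a central concern in the regret theory of adaptive LQR since that theory began. Abbasi-Yadkori and Szepesv\'ari \cite{as11} obtained $\widetilde O(\sqrt T)$ regret through optimism in the face of uncertainty (OFU), which searches a confidence set for the model with the lowest optimal cost. This search is non-convex. Dean, Mania, Matni, Recht and Tu \cite{dean18} replaced it by convex robust synthesis and obtained $\widetilde O(T^{2/3})$ regret in polynomial time. They asked whether an efficient algorithm can match OFU, and whether projected gradient descent provably solves the optimistic search itself.

Efficient algorithms with $\widetilde O(\sqrt T)$ regret followed quickly, and it may seem that polynomial time costs nothing in this problem. Their polynomial guarantees, however, start from a stabilizing controller, or from an estimate accurate enough to supply one. Suppose that the available information \emph{determines} a good stabilizing controller without handing it over. Can an efficient learner then do nearly as well as an unrestricted one? We show that it cannot, by an exponential margin.

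\paragraph{Related Work.} Three lines of work are relevant.

\emph{Efficient algorithms:} Certainty equivalence with input noise \cite{mania19,sf20} and convex relaxations of OFU \cite{ckm19,al20} achieve $\widetilde O(\sqrt T)$ regret from a warm start. The prior information in our model is the input to the algorithm of Cohen, Koren and Mansour \cite{ckm19}: an estimate, a Frobenius error bound, and a bound on the optimal cost. They require the error to lie below an explicit threshold, and we do not.

\emph{Statistical lower bounds:} Simchowitz and Foster \cite{sf20} show that $\sqrt T$ is the optimal rate. Chen and Hazan \cite{ch21}, building on \cite{bhsw20}, show that a learner without prior knowledge pays a start-up cost exponential in the dimension. Tsiamis et al.\ \cite{tsiamis22} prove exponential bounds for underactuated systems. These bounds apply equally to efficient and inefficient learners. Our Lemma~\ref{lem:blowup} adapts the argument of \cite{ch21}.

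\emph{Computational lower bounds:} Several design problems with restricted controllers are NP-hard \cite{bt97}, including static output feedback \cite{lofberg26,acnt26}. Such results do not constrain a learner that sees the full state and may use any policy. In linear bandits the optimistic step is NP-hard for some action sets \cite{dhk08}. Computational barriers are also known for reinforcement learning in combinatorially large state spaces \cite{kllm22,gmr24}. The use of cryptography to hide information from efficient learners is due to work on computational sample complexity \cite{dgr00,servedio00}, and we borrow that idea. We know of no earlier computational lower bound on regret in LQR, and of no earlier hardness proof for its optimistic subroutine.

\paragraph{Contributions.} Our main result is an exponential gap between the regret of unrestricted and of efficient learners (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The system is fully observed, the noise is standard Gaussian, and the uncertainty set is a round ball in which every entry of $(A,B)$ may vary. The lower bound covers all polynomial-time learners, including those based on relaxation, sampling or gradient descent. The gap remains when the only prior knowledge is a data set and a cost bound (Corollary~\ref{cor:data}). The new tool is a linear system whose optimal cost is low only if its uncertain entries encode a satisfying assignment of a given circuit, while its trajectories conceal that assignment for a long time.

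We then consider small confidence sets around stable systems. There the worst-case complexity of the optimistic subroutine has a sharp threshold in the amount of exploration (Theorem~\ref{thm:ofu}). In particular, unless $\mathrm P=\mathrm{NP}$, projected gradient descent admits no general polynomial-time guarantee of the kind asked for in \cite{dean18}.

\section{Problem Statement and Preliminaries}

A system is a matrix $\Theta=[A\ B]\in\R^{n\times(n+p)}$, with dynamics
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad w_t\sim\mathcal N(0,I)\ \text{independent}.
\]
The stage cost is $x^\top Qx+u^\top Ru$, with $Q,R\succ0$. Let $J(\Theta,K)$ be the average cost of the feedback $u=Kx$, and let $J(\Theta)$ be the optimal average cost. If $\Theta$ is stabilizable, then $J(\Theta)=\Tr P(\Theta)$, where $P(\Theta)$ is the unique positive definite solution of the Riccati equation. Moreover, $x^\top P(\Theta)x$ is the optimal total cost of the noiseless system started at $x$. Otherwise $J(\Theta)=\infty$. Unmarked norms are Euclidean or spectral.

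An \emph{instance} is a rational tuple $\mathcal I=(\Th,\varepsilon,\nu,Q,R)$, with $\Th=[\widehat A\ \widehat B]$. It tells the learner that the true system $\Ts$ belongs to
\[
\cS=\{\Theta:\ \|\Theta-\Th\|_F\le\varepsilon,\ \ J(\Theta)\le\nu\}.
\]
Performance is measured by
\[
\Regret(T)=\sum_{t=1}^T\big(x_t^\top Qx_t+u_t^\top Ru_t-J(\Ts)\big).
\]
A learner is \emph{efficient} if it is a randomized algorithm that reads $\mathcal I$, queries binary digits of the observed states, and outputs a rational $u_t$ in time polynomial in $t$ and the length of $\mathcal I$.

We use the following weak form of \cite[Theorem 2]{sf20}. The normalization $Q\succeq I$ used there is reached by rescaling the cost and the input.

\begin{fact}\label{fact:sf}
There is an absolute constant $c_0$ with the following property. Let $R=I$, and let $\kappa\ge2$ bound $n$, $p$, $\|\Ts\|$, $\|Q^{\pm1}\|$, $\|K_0\|$ and $J(\Ts,K_0)$. For $T\ge3$ and $\delta\in(0,1)$, the certainty equivalent algorithm of \cite{sf20}, initialized with $K_0$, has $\Regret(T)\le(\kappa\log(T/\delta))^{c_0}\sqrt T$ with probability at least $1-\delta$.
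\end{fact}

\subsection{Preliminaries: Commitments}\label{sec:commit}

If one-way functions exist, then so do pseudorandom generators \cite{hill99}. In particular, there is a polynomial-time map $\mathsf g:\{0,1\}^d\to\{0,1\}^{3d}$ with the following property. Every randomized polynomial-time test has advantage $o(1)$, as $d\to\infty$, in distinguishing the values of $\mathsf g$ at $d^3$ independent uniform seeds from $d^3$ independent uniform strings.

Naor's scheme \cite{naor91} commits to bits $b_1,\dots,b_{d^3}$ as follows. Draw $\sigma\in\{0,1\}^{3d}$ and seeds $\mathsf s_i\in\{0,1\}^d$ uniformly and independently. Publish $\sigma$ and the strings
\begin{equation}\label{eq:commit}
\mathsf c_i=\mathsf g(\mathsf s_i)\oplus b_i\sigma .
\end{equation}
At most $2^{2d}$ strings have the form $\mathsf g(\mathsf s)\oplus\mathsf g(\mathsf s')$, so with probability at least $1-2^{-d}$ the string $\sigma$ is not one of them. We then call $\sigma$ \emph{binding}, because \eqref{eq:commit} determines every $b_i$.

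\section{Algorithm and Guarantees}

The learner that succeeds on our instances is Algorithm 1. Only its first line is computationally demanding, and that line is the OFU subroutine at constant accuracy. The symbol $\dagger$ denotes the pseudoinverse.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1} Optimistic Initialization
\begin{enumerate}
\item In the ball $\|\Theta-\Th\|_F\le\varepsilon$, find $\widetilde\Theta=[\widetilde A\ \widetilde B]$ that minimizes $J$ up to additive error $1$.
\item Set $K_0=-\widehat B^\dagger\widetilde A$.
\item Run the algorithm of Fact~\ref{fact:sf}, initialized with $K_0$.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{assumption}\label{asm:owf}
One-way functions exist.
\end{assumption}

Under this assumption, Appendix~\ref{app:construction} constructs a random pair $(\mathcal I_n,\Ts)$ of state dimension $n$, for infinitely many $n$. In this family $R=I$, the matrix $Q$ is diagonal, and
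\[
p,\quad\|\Th\|,\quad\|Q^{\pm1}\|,\quad\varepsilon^{\pm1},\quad\nu\quad\text{are all at most } n^C .
\]
Here and below, $c,C>0$ are constants that depend only on the generator $\mathsf g$, and $o(1)$ refers to $n\to\infty$.

\subsection{Regret Upper Bounds}

Our first result says that these instances are statistically easy.

\begin{theorem}\label{thm:upper}
With probability $1-o(1)$ over $(\mathcal I_n,\Ts)$, we have $\Ts\in\cS$, and the gain computed by Algorithm 1 satisfies
\[
\|K_0\|\le n^C,\qquad J(\Theta,K_0)\le n^C\quad\text{for every }\Theta\in\cS .
\]
Consequently, for every true system in $\cS$, every $T\ge3$ and every $\delta\in(0,1)$, Algorithm 1 achieves with probability at least $1-\delta$
\[
\Regret(T)\le\big(n\log(T/\delta)\big)^C\sqrt T .
\]
\end{theorem}

The guarantee is uniform over $\cS$, so it bounds the minimax regret of the instance. It also shows that exact robust synthesis over $\cS$ would supply an initial controller of polynomial cost.

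\subsection{Regret Lower Bounds for Efficient Learners}

The same instances defeat every efficient learner.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{asm:owf} holds. Give $\mathcal I_n$ to any efficient learner and run it on $\Ts$. With probability $1-o(1)$ over the pair, the noise and the learner's coins,
\[
\Regret(T)\ge2^{n^c}\,T\qquad\text{for all } n\le T\le2^{n^c}.
\]
\end{theorem}

The idea is as follows. The system contains a fast feedback loop whose gain is an unknown Gaussian $d\times d$ matrix $G$. A controller that knows $G$ can cancel this loop. A controller that does not know it learns one direction of $G$ per step, and meanwhile the state doubles every two steps. The nominal model $\Th$ contains a commitment to $G$, so the instance determines $G$ but hides it from efficient learners.

The main difficulty is to make the two inequalities defining $\cS$ enforce this commitment. We add a slow part to the system, in which a large noise pulse probes the uncertain entries in a fixed sequence of tests. The responses cancel only if these entries open the commitment and the fast loop has the committed gain. A failed test raises the optimal cost above $\nu$. Differences of scale make all other entries of the ball ineffective, and delay lines keep the tests invisible until the state has already grown exponentially.

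The center of the ball need not be chosen by an adversary. It can come from offline experiments, as in \cite{dean20}.

\begin{corollary}\label{cor:data}
Suppose that Assumption~\ref{asm:owf} holds. There are $M\le n^C$ and $\varepsilon'>0$, depending only on $n$, with the following property. Give the learner only $Q,R,\nu$ and $M$ independent transitions of $\Ts$ from standard Gaussian pairs $(x,u)$. Then Theorem~\ref{thm:upper} holds for the ball of radius $\varepsilon'$ around the least squares estimate, and Theorem~\ref{thm:lower} holds for every efficient learner with this input.
\end{corollary}

The matrix $\widehat B$ in line 2 of Algorithm 1 depends only on $n$, and is left unchanged here.

\subsection{The Optimistic Subroutine and Exploration Rates}

Later in a run, OFU faces a different problem: the confidence set is small, but high accuracy is needed. Given a design matrix $Z$ at time $T$, it must
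\begin{equation}\label{eq:ofu}
\text{minimize } J \text{ to accuracy } T^{-1/2}\text{ over }\ 
\cC=\big\{\Theta:\Tr\big((\Theta-\Th)Z(\Theta-\Th)^\top\big)\le\beta^2\big\}.
\end{equation}
Let $\kappa\ge2$ bound $n$, $p$, $\beta$, $\|\Th\|$, $\|Q^{\pm1}\|$, $\|R^{\pm1}\|$ and $J(\Th)$. The next result does not use Assumption~\ref{asm:owf}.

\begin{theorem}\label{thm:ofu}
Fix a rational $\alpha\in(0,1)$, and consider \eqref{eq:ofu} with $\lambda_{\min}(Z)\ge T^\alpha/3$.
\begin{enumerate}
\item[(a)] If $\alpha>1/3$, there is a constant $a$ such that all instances with $T\ge\kappa^a$ can be solved in time polynomial in $\kappa$ and the input length.
\item[(b)] If $\alpha<1/3$, then for every constant $a$ the problem is NP-hard on instances with $\kappa^a\le T\le\poly(\kappa)$. This holds even if $p=\beta=1$, every system in $\cC$ has $\|A\|<1$, and $Z/T$ is the stationary covariance of $(x,u)$ when $\Th$ runs under its optimal gain plus input noise of variance $T^{\alpha-1}$.
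\end{enumerate}
\end{theorem}

The long axes of $\cC$ have length about $T^{-\alpha/2}$. The quadratic Taylor model of $J$ can be minimized efficiently, whereas the cubic term can encode a clique problem. That term has size $T^{-3\alpha/2}$, and so it exceeds the required accuracy when $\alpha<1/3$. The eigenvalue that governs the regret lower bound of \cite{dean18} therefore also governs the complexity of optimism. Part (b) is a worst-case statement. We make no claim about the random ellipsoids along a typical run of OFU.

\section{Conclusions and Future Work}

In adaptive LQR, the restriction to polynomial time can raise the regret from polynomial to exponential in a power of the dimension. The customary initial stabilizing controller is thus a computational resource as well as a statistical one. The data and the cost bound may determine such a controller while no efficient learner can find it or manage without it.

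Our instances are engineered, their polynomial bounds have large degree, and the gap concerns the start-up cost rather than the rate as $T\to\infty$. Three questions seem natural. Can $2^{n^c}$ be improved to $2^{\Omega(n)}$? Does $\mathrm{NP}\not\subseteq\mathrm{BPP}$ suffice in place of Assumption~\ref{asm:owf}? Is there a superpolynomial gap in the minimax regret over a ball alone, with no cost bound?

\begin{thebibliography}{99}
\small
\bibitem{as11} Y. Abbasi-Yadkori and C. Szepesv\'ari. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
\bibitem{al20} M. Abeille and A. Lazaric. Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation. ICML, 2020.
\bibitem{acnt26} A. A. Ahmadi, A. Chaudhry, I. Narang and Y. Tang. Complexity of output feedback stabilization. arXiv:2609.20636, 2026.
\bibitem{bt97} V. Blondel and J. Tsitsiklis. NP-hardness of some linear control design problems. SIAM J. Control Optim., 1997.
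\bibitem{bhsw20} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{ch21} X. Chen and E. Hazan. Black-box control for linear dynamical systems. COLT, 2021.
\bibitem{ckm19} A. Cohen, T. Koren and Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. ICML, 2019.
\bibitem{dhk08} V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
\bibitem{dean18} S. Dean, H. Mania, N. Matni, B. Recht and S. Tu. Regret bounds for robust adaptive control of the linear quadratic regulator. NeurIPS, 2018.
\bibitem{dean20} S. Dean, H. Mania, N. Matni, B. Recht and S. Tu. On the sample complexity of the linear quadratic regulator. Found. Comput. Math., 2020.
\bibitem{dgr00} S. Decatur, O. Goldreich and D. Ron. Computational sample complexity. SIAM J. Comput., 2000.
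\bibitem{gmr24} N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. FOCS, 2024.
\bibitem{hill99} J. H\aa stad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.
\bibitem{kllm22} D. Kane, S. Liu, S. Lovett and G. Mahajan. Computational-statistical gap in reinforcement learning. COLT, 2022.
\bibitem{lofberg26} J. L\"ofberg. Static output-feedback stabilization is NP-hard. arXiv:2609.16886, 2026.
\bibitem{mania19} H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
\bibitem{ms65} T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. Canad. J. Math., 1965.
\bibitem{naor91} M. Naor. Bit commitment using pseudorandomness. J. Cryptology, 1991.
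\bibitem{nesterov03} Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.
\bibitem{servedio00} R. Servedio. Computational sample complexity and attribute-efficient learning. J. Comput. Syst. Sci., 2000.
\bibitem{sf20} M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
\bibitem{tsiamis22} A. Tsiamis, I. Ziemann, M. Morari, N. Matni and G. Pappas. Learning to control linear systems can be hard. COLT, 2022.
\bibitem{ye92} Y. Ye. On affine scaling algorithms for nonconvex quadratic programming. Math. Program., 1992.
\end{thebibliography}

\appendix

\section{The Hard Instances}\label{app:construction}

The construction has a size parameter $d$, assumed large, and two scales $\Lambda$ and $L$. A bound written $\poly(d)$ does not depend on $\Lambda$ or $L$. A bound written $\poly(d,\Lambda)$ does not depend on $L$. We first take $\Lambda$ to be a sufficiently large power of $d$, and then take $L$ to be a sufficiently larger one.

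\subsection{The secret and its equations}

Let $G\in\R^{d\times d}$ have independent $\mathcal N(0,64/d)$ entries. Choose bits $b\in\{0,1\}^{d^3}$ so that
\begin{equation}\label{eq:round}
\widehat G_{ij}=-1+\sum_{l=0}^{d-1}2^{-l}b_{ijl}
\end{equation}
is as close as possible to $G_{ij}$, and commit to $b$ by \eqref{eq:commit}. Call the draw \emph{good} if $\sigma$ is binding and $|G_{ij}|\le1$ for all $i,j$. This has probability $1-o(1)$, and it implies $\|G-\widehat G\|\le d\,2^{1-d}$.

Take a polynomial-time constructible NAND circuit that checks \eqref{eq:commit}, with inputs $b$, $(\mathsf s_i)$, $\sigma$ and $(\mathsf c_i)$. Introduce a binary variable for every wire and a binary slack variable for every gate. A gate with inputs $v_1,v_2$ and output $v_3$ is correct exactly when $v_1+v_2+2v_3-v_4=2$ for some slack $v_4\in\{0,1\}$. Add equations that fix $\sigma$ and $(\mathsf c_i)$ to their published values and the output to $1$. After padding with zero rows, we obtain a system
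\begin{equation}\label{eq:binary}
Fv=f,\qquad v\in\{0,1\}^m,
\end{equation}
where $d\le m\le\poly(d)$, and $F\in\mathbb Z^{m\times m}$ and $f\in\mathbb Z^m$ have entries of magnitude at most $2$. The system is computable from the published strings. It has a solution $v_\star$ given by the true bits and seeds. On a good draw, every solution has the true bits $b$ in the corresponding coordinates.

\subsection{The tests}

Let $r=d+2m$ and $k=r+1$. Vectors in $\R^r$ are split into blocks of sizes $d,m,m$. For $\omega=(\omega_0,v)\in\R^{1+m}$, define $\widehat G(\omega)$ by \eqref{eq:round}, with $-\omega_0$ in place of $-1$ and with $b$ read from $v$. The matrix
\[
Y(\omega)=\diag\big(\widehat G(\omega),\ \diag(v),\ 0\big)\in\R^{r\times r}
\]
is linear in $\omega$. Define $U_j,V_j\in\R^{r\times(1+m)}$ by
\begin{align*}
U_j\omega&=\omega_0e_j,& V_j\omega&=Y(\omega)e_j\qquad(1\le j\le r),\\
U_k\omega&=(0,v,0),& V_k\omega&=(0,\ v,\ Fv-\omega_0f).
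\end{align*}
If $v$ solves \eqref{eq:binary} and $\omega=(1,v)$, then $(Y(\omega)U_j-V_j)\omega=0$ for all $j$. The converse holds in a robust form.

\begin{lemma}\label{lem:tests}
Let $\omega=(1,v)$ with $v\in\R^m$ and $\|v\|\le\Gamma$. Let $Y\in\R^{r\times r}$, and suppose that
\[
\|(YU_j-V_j)\omega\|\le\tau:=\frac1{40m(1+\sqrt r\,\Gamma)}\qquad\text{for all } j\le k .
\]
Then \eqref{eq:binary} has a solution $\bar v$ with $\|Y-Y(1,\bar v)\|\le1/8$.
\end{lemma}

\begin{proof}
The first $r$ tests give $\|Y-Y(\omega)\|\le\sqrt r\,\tau$. The last test then shows that the vector
\[
(Y(\omega)U_k-V_k)\omega=\big(0,\ (v_i^2-v_i)_i,\ f-Fv\big)
\]
has norm at most $\tau'=(1+\sqrt r\,\Gamma)\tau=1/(40m)$. Hence each $v_i$ is within $2\tau'$ of a bit $\bar v_i$. The entries of $F\bar v-f$ are integers of magnitude at most $(1+4m)\tau'<1$, so they vanish. Finally, $\|Y(\omega)-Y(1,\bar v)\|\le4d\tau'$, and $(1+4d)\tau'\le1/8$.
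\end{proof}

\subsection{The system}

Let $N=k+1$. We describe the system in scaled coordinates $\xi$, which consist of three groups:
\begin{itemize}
\item a source $s\in\R$, a carrier $z\in\R^m$ and a residual $y\in\R^r$;
\item two delay lines $a_1,\dots,a_{N+2}\in\R$ and $h_1,\dots,h_{2N}\in\R^{1+m}$;
\item probes $\bar\eta=(\eta_0,\eta)\in\R\times\R^r$.
\end{itemize}
The input is $u=(u^a,u^h,u^y)$. The dimensions $n$ and $p$ are therefore $\poly(d)$, and $n\ge d$. Let $\Pi$ be the projection of $\R^r$ onto its first block. For a matrix $H$ with row blocks $H_s,H_z,H_y$, define $\xi^+=\cA(H)\xi+\cB u$ by
\begin{equation}\label{eq:template}
\begin{aligned}
s^+&=H_s\bar\eta, & z^+&=H_z\bar\eta,\\
y^+&=H_y\bar\eta-\textstyle\sum_{j=1}^kV_jh_{N+j+1}+u^y,\\
a_1^+&=s+u^a, & a_{i+1}^+&=a_i,\\
h_1^+&=(a_{N+2},z)+u^h, & h_{i+1}^+&=h_i,\\
\eta_0^+&=a_N, & \eta^+&=\Pi y+\textstyle\sum_{j=1}^kU_jh_{N+j}.
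\end{aligned}
\end{equation}
The stage cost is $s^2+\|y\|^2+\|u\|^2$, plus $\Lambda^{-2}$ times the squared norm of the remaining coordinates of $\xi$.

The actual state $x$ is defined by $\xi=Sx$. The diagonal matrix $S$ equals $\Lambda$ on $s$, $1$ on $z$ and $y$, $L^{-1}$ on the delay lines, and $L^{-2}$ on the probes. This determines a diagonal $Q$ and $R=I$. In scaled coordinates the noise is $Sw_t$. Put
\[
\Theta(H)=[\,S^{-1}\cA(H)S\quad S^{-1}\cB\,],\qquad\Th=\Theta(0),\qquad\Ts=\Theta(H^\star),
\]
where
\[
H_s^\star=0,\qquad H_z^\star=[\,v_\star\ \ 0\,],\qquad H_y^\star=[\,0\ \ Y_\star\,],\qquad Y_\star=\diag\big(G,\diag(v_\star),0\big).
\]
Finally, let $\varepsilon=r/L^2$ and $\nu=\Lambda^2+\nu_0$, where $\nu_0=\poly(d)$ is fixed in Lemma~\ref{lem:complete}. The instance is computable in polynomial time from the published strings, and all its size parameters are polynomial in $n$. On a good draw,
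\[
\|\Ts-\Th\|_F=\|H^\star\|_F/L^2\le\sqrt{d^2+2m}\,/L^2\le\varepsilon .
\]

To cover Corollary~\ref{cor:data} as well, we analyze a larger ball. Let $\Gamma=5d(n+p)r=\poly(d)$. Call $\Theta$ \emph{admissible} if $\|\Theta-\Th\|_F\le\Gamma/L^2$ and $J(\Theta)\le\nu$. Every member of $\cS$ is admissible. In scaled coordinates, an admissible system has the form
\begin{equation}\label{eq:form}
\xi^+=(\cA(H)+E)\xi+(\cB+E')u,
\end{equation}
where
\[
\|H_z\|,\|H_y\|\le\Gamma,\qquad\|H_s\|\le\Lambda\Gamma,\qquad\|E\|,\|E'\|\le\Lambda\Gamma/L .
\]
Indeed, scaling multiplies entry $(i,j)$ of $A-\widehat A$ by $S_{ii}/S_{jj}$. This ratio is $L^2$ on $H_z$ and $H_y$, it is $\Lambda L^2$ on $H_s$, and it is at most $\Lambda L$ elsewhere. Entries of $B-\widehat B$ are multiplied by at most $\Lambda$. We write $H_z=[\,v\ \ W\,]$, where $v$ is the column acting on $\eta_0$. We write $Y$ for the part of $H_y$ acting on $\eta$.

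\section{Synthesis Results}

Throughout this section the draw is good. We show in turn that the true system has low cost, that every admissible system contains the committed gain, and that one controller handles all admissible systems.

\begin{lemma}\label{lem:complete}
For a suitable $\nu_0=\poly(d)$, we have $J(\Ts)\le\Lambda^2+\nu_0-1$.
\end{lemma}

\begin{proof}
Use $u^a=0$, $u^h=0$ and $u^y=-Y_\star\eta+\sum_jV_jh_{N+j+1}$, so that $y^+$ is pure noise. The closed loop has no cycles, and each of its paths contains a bounded number of links other than shifts. The response to a unit impulse in $\xi$ therefore lasts $O(N)$ steps and has size $\poly(d)$. The average cost is the sum, over coordinates $i$, of the total cost of the response to an impulse of size $S_{ii}$. The coordinates other than $s$ have $S_{ii}\le1$ and contribute $\poly(d)$.

The impulse $s(0)=\Lambda$ costs $\Lambda^2$ at time $0$. Afterwards $s=y=0$, and the other states have size at most $\Lambda\poly(d)$ and weight $\Lambda^{-2}$. They contribute $\poly(d)$. It remains to bound the input. With $\omega_\star=(1,v_\star)$, the pulse travels as
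\[
a_i(i)=\Lambda,\quad\eta_0(N+1)=\Lambda,\quad z(N+2)=\Lambda v_\star,\quad h_i(N+2+i)=\Lambda\omega_\star .
\]
The input thus vanishes except at the times $2N+3+j$ with $1\le j\le k$. At those times
\[
u^y=-\Lambda(Y_\star U_j-V_j)\omega_\star=-\Lambda\diag(G-\widehat G,0,0)\,U_j\omega_\star .
\]
This has norm at most $\Lambda2^{-d}\poly(d)\le1$.
\end{proof}

\begin{lemma}\label{lem:sound}
For every admissible system, the leading $d\times d$ block of $Y$ is within $1/8$ of $\widehat G$ in spectral norm.
\end{lemma}

\begin{proof}
The diagonal entry of $P(\Theta)$ at the source is at most $\Tr P(\Theta)\le\nu$. Hence there is a noiseless trajectory of total cost at most $\Lambda^2+\nu_0$ that starts from $s(0)=\Lambda$, with all other states zero. The term $s(0)^2$ already costs $\Lambda^2$. It follows that
\[
\|u(t)\|,\ \|y(t)\|,\ |s(t+1)|\le\sqrt{\nu_0},\qquad\|\xi(t)\|\le\Lambda\poly(d)\qquad(t\ge0).
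\]
By the choice of $L$, the term $E\xi+E'u$ in \eqref{eq:form} has norm at most $1$ at all times.

Write $\approx$ for equality up to an error of norm $\poly(d)$, and set all signals to zero at negative times. Let $\omega=(1,v)$. Reading \eqref{eq:template} along the delay lines gives
\[
a_i(t)\approx\Lambda\mathbf 1\{t=i\},\qquad\eta_0(t)\approx\Lambda\mathbf 1\{t=N+1\},\qquad h_i(t)\approx h_1(t-i+1).
\]
The equations for $\eta$, $z$ and $h_1$ then give
\begin{equation}\label{eq:loop}
\eta(t)\approx\sum_{i=1}^kU_ih_1(t-N-i),\qquad
h_1(t)\approx\Lambda\omega\,\mathbf 1\{t=N+3\}+\big(0,\ W\eta(t-2)\big).
\end{equation}
In \eqref{eq:loop}, $h_1$ depends on its own past only through lags of at least $N+3$. For $t\le N+3$ the lagged values are zero. For $t\le2N+5$ they are taken at times at most $N+2$, and so are $\approx0$ by the first case. Therefore
\[
h_1(t)\approx\Lambda\omega\,\mathbf 1\{t=N+3\}\qquad\text{for all } t\le2N+5 .
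\]

Fix $j\le k$ and let $t=2N+3+j$. For $1\le i\le k$, the time $t-N-i$ is at most $2N+5$, and it equals $N+3$ only when $i=j$. Hence
\[
\eta(t)\approx\Lambda U_j\omega,\qquad\sum_iV_ih_{N+i+1}(t)\approx\Lambda V_j\omega,\qquad\eta_0(t)\approx0 .
\]
The equation for $y$ now yields $0\approx y(t+1)\approx\Lambda(YU_j-V_j)\omega$. Every test is thus passed with error at most $\poly(d)/\Lambda$. For large $\Lambda$, Lemma~\ref{lem:tests} provides a solution $\bar v$ of \eqref{eq:binary} with $\|Y-Y(1,\bar v)\|\le1/8$. Since $\sigma$ is binding, the leading block of $Y(1,\bar v)$ is $\widehat G$.
\end{proof}

\begin{lemma}\label{lem:controller}
Let $\Theta$ and $\widetilde\Theta$ be admissible, and let $K_0=-\widehat B^\dagger\widetilde A$. Then $\|K_0\|$ and $J(\Theta,K_0)$ are at most $\poly(d,\Lambda)$.
\end{lemma}

\begin{proof}
Mark the quantities in \eqref{eq:form} that belong to $\widetilde\Theta$ with a tilde. The columns of $\cB$ are distinct coordinate vectors, so $\widehat B^\dagger=\cB^\top S$. The feedback is therefore $u=-\cB^\top(\cA(\widetilde H)+\widetilde E)\xi$, which gives the bound on $\|K_0\|$. The scaled closed-loop matrix $\Phi$ satisfies
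\[
\|\Phi-\Phi_0\|\le\poly(d,\Lambda)/L,\qquad\text{where }\ \Phi_0=\cA(H)-\cB\cB^\top\cA(\widetilde H).
\]
Under $\Phi_0$ we have $a_1^+=0$, $h_1^+=0$ and $y^+=(H_y-\widetilde H_y)\bar\eta$. The states $s$ and $z$ feed nothing, and the delay lines empty within $2N$ steps. From a unit initial state,
\[
\Pi y(t+2)=\Pi(Y-\widetilde Y)\Pi\,y(t)+e(t),
\]
where $\|e(t)\|\le\poly(d)$ and $e(t)=0$ for $t\ge2N$. Lemma~\ref{lem:sound} gives $\|\Pi(Y-\widetilde Y)\Pi\|\le1/4$, so $\sum_t\|\Pi y(t)\|\le\poly(d)$. Every other state is obtained from $\Pi y$ and the delay lines in at most two steps. Hence $\mu:=\sum_{t\ge0}\|\Phi_0^t\|\le\poly(d,\Lambda)$.

Choose $L$ so that $\|\Phi-\Phi_0\|\le1/(2\mu)$. Take norms in the identity
\[
\Phi^t=\Phi_0^t+\sum_{i<t}\Phi_0^i(\Phi-\Phi_0)\Phi^{t-1-i}
\]
and sum over $t\le T$. This gives $\sum_{t\le T}\|\Phi^t\|\le2\mu$ for every $T$. The scaled noise has covariance at most $\Lambda^2I$, and the cost bound follows.
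\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On a good draw, $\Ts$ lies in the ball and $J(\Ts)\le\nu-1$. Hence $\Ts\in\cS$, and line 1 of Algorithm 1 returns a member of $\cS$. Apply Lemma~\ref{lem:controller} and then Fact~\ref{fact:sf}.
\end{proof}

\section{Lower Bound}

Let $\Theta_\circ$ be obtained from $\Ts$ by replacing $v_\star$ with $0$ in $H^\star$. It depends only on $G$ and the published strings. We first show that the learner cannot notice this change in time.

\begin{lemma}\label{lem:hide}
For every draw and every learner, the laws of $(x_1,\dots,x_d)$ under $\Ts$ and $\Theta_\circ$ are within $\poly(d)/L$ in total variation.
\end{lemma}

\begin{proof}
Let $\eta'$ be the second block of $\eta$. The two drifts differ by $v_\star\eta_0$ in $z$ and by $\diag(v_\star)\eta'$ in the second block of $y$. These coordinates receive noise of unit variance.

For $t\le d\le N$, nothing that entered $a_1$ or $h_1$ has yet reached the probes. Also, $\Pi y$ does not enter $\eta'$. Whatever the inputs, $\eta_0(t)$ and $\eta'(t)$ are therefore fixed linear combinations of the noise injected into the delay lines and the probes. This noise has standard deviation at most $1/L$, so $\mathbb E[\eta_0(t)^2+\|\eta'(t)\|^2]\le\poly(d)/L^2$. By the chain rule, the relative entropy between the two laws is at most $\poly(d)/L^2$. Pinsker's inequality completes the proof.
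\end{proof}

The next lemma is the argument of \cite{ch21}, adapted to a loop of length two.

\begin{lemma}\label{lem:blowup}
Suppose that the strings $\mathsf c_i$ are replaced by independent uniform strings. Then for every learner running on $\Theta_\circ$, with probability at least $1-de^{-d/4}$,
\[
\max_{t\le d}\|\eta(t)\|\ge2^{d/4-2}/L^2 .
\]
\end{lemma}

\begin{proof}
We use one Gaussian estimate. If $g$ is standard Gaussian in dimension $\ell\ge d/2$ and $g_0$ is fixed, then Anderson's inequality and the Chernoff bound give
\begin{equation}\label{eq:smallball}
\mathbb P\big(\|g_0+g\|\le\sqrt d/4\big)\le\mathbb P(\chi^2_\ell\le\ell/8)\le(e^{7/8}/8)^{\ell/2}\le e^{-d/4}.
\end{equation}

Let $q_t\in\R^d$ be the first block of $\eta(t)$, and let $\pi_t$ be its distance from the span of $q_0,\dots,q_{t-1}$. We have $q_0=0$ and $q_1\sim\mathcal N(0,L^{-4}I)$. By \eqref{eq:smallball}, $\pi_1\ge L^{-2}$ except with probability $e^{-d/4}$.

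Condition on the instance, the noise and the learner's coins. All of these are now independent of $G$. The matrix $G$ enters the dynamics only through the term $Gq_t$ in $y(t+1)$. Let $\mathcal F_t$ be generated by $Gq_0,\dots,Gq_{t-1}$. By \eqref{eq:template}, the vectors $q_0,\dots,q_{t+1}$ and $q_{t+2}-Gq_t$ are $\mathcal F_t$-measurable.

By rotation invariance and induction on $t$, conditionally on $\mathcal F_t$ the restriction of $G$ to the orthogonal complement of $q_0,\dots,q_{t-1}$ still has independent $\mathcal N(0,64/d)$ entries. Hence
\[
q_{t+2}=(\mathcal F_t\text{-measurable vector})+\frac{8\pi_t}{\sqrt d}\,g,
\]
where $g$ is conditionally standard Gaussian. For $t\le d/2-2$, the orthogonal complement of $q_0,\dots,q_{t+1}$ is $\mathcal F_t$-measurable and has dimension at least $d/2$. Projecting onto it and applying \eqref{eq:smallball} gives $\pi_{t+2}\ge2\pi_t$, except with probability $e^{-d/4}$. There are at least $d/4-2$ odd values of $t\le d/2-2$, and a union bound finishes the proof.
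\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an efficient learner, clocked so that it obeys its time bound on every input. We build a test for the generator. The test receives $d^3$ strings $\mathsf r_i$. It samples $G$ and $\sigma$, computes $b$, and sets $\mathsf c_i=\mathsf r_i\oplus b_i\sigma$. It then builds the instance and simulates the learner on $\Theta_\circ$ for $d$ steps. It accepts if the simulated value of $\max_t\|\eta(t)\|$ exceeds $2^{d/5}+1$. None of this requires the seeds.

Polynomially many bits suffice for the simulation. The learner's inputs have magnitude at most $2^{d^{O(1)}}$, and it reads digits only down to resolution $2^{-d^{O(1)}}$. As long as it receives the same digits in the exact and the simulated run, rounding errors grow by a factor of at most $2^{d^{O(1)}}$. Each state coordinate contains fresh unit Gaussian noise. With a sufficiently large polynomial precision, the probability that any queried digit changes is therefore exponentially small. The same holds for the bits $b$. Off these events, the simulated and exact values of $\|\eta(t)\|$ differ by less than $1$.

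If the $\mathsf r_i$ are uniform, then the $\mathsf c_i$ are uniform and independent of $(G,\sigma)$. By Lemma~\ref{lem:blowup}, the test accepts with probability $1-o(1)$. By pseudorandomness, it also accepts with probability $1-o(1)$ when $\mathsf r_i=\mathsf g(\mathsf s_i)$, which is the true distribution of the instance. Lemma~\ref{lem:hide} transfers this conclusion from $\Theta_\circ$ to $\Ts$.

With probability $1-o(1)$, some time $t\le d$ therefore has $\|\eta(t)\|\ge2^{d/5}$. Stage costs are nonnegative, so
\[
\Regret(T)\ge2^{2d/5}/\Lambda^2-T\nu\qquad\text{for all } T\ge d .
\]
Choose $c$ so that $n^c\le d/6$. For $n\le T\le2^{n^c}$ and large $d$, the right side exceeds $2^{d/3}\ge2^{n^c}T$.
\end{proof}

\section{Estimation from Offline Data}

\begin{proof}[Proof of Corollary~\ref{cor:data}]
Take $M=\lfloor1/(d\varepsilon^2)\rfloor$ and $\varepsilon'=2d(n+p)\varepsilon$, and fix a good draw. For large $L$ we have $M\ge1/(2d\varepsilon^2)$ and $M\ge2(n+p+1)$. The mean of an inverse Wishart matrix gives
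\[
\mathbb E\|\Theta_{\rm ls}-\Ts\|_F^2=\frac{n(n+p)}{M-n-p-1}\le4d(n+p)^2\varepsilon^2=\frac{(\varepsilon')^2}{d}.
\]
With probability at least $1-1/d$, the ball of radius $\varepsilon'$ around $\Theta_{\rm ls}$ therefore contains $\Ts$. All of its points are then within $\varepsilon+2\varepsilon'\le\Gamma/L^2$ of $\Th$. Those with cost at most $\nu$ are admissible, and the proof of Theorem~\ref{thm:upper} applies unchanged.

The relative entropy between the data generated by $\Ts$ and by $\Th$ is $M\|\Ts-\Th\|_F^2/2\le1/(2d)$. Given an efficient learner that uses data, define a learner that receives $\mathcal I_n$, samples data from $\Th$ to polynomially many bits, and runs the first learner on them. The new learner is efficient, so Theorem~\ref{thm:lower} applies to it. By Pinsker's inequality, the trajectories of the two learners are within $o(1)$ in total variation.
\end{proof}

\section{The Optimistic Subroutine}

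This section proves Theorem~\ref{thm:ofu}. Its notation is independent of Appendices A--D.

\begin{lemma}\label{lem:taylor}
There is an absolute constant $c_1$ such that, whenever $\|\Delta\|_F\le\kappa^{-c_1}$ and $0\le j\le3$, the degree-$j$ Taylor polynomials of $P$ and $J$ at $\Th$ have error at most $\poly(\kappa)\|\Delta\|_F^{j+1}$ at $\Th+\Delta$.
\end{lemma}

\begin{proof}
Let $\widehat P=P(\Th)$, and let $M$ be the optimal closed-loop matrix of $\Th$. The Riccati map
\[
\mathcal R(P,\Theta)=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA
\]
is holomorphic and bounded by $\poly(\kappa)$ on a complex neighborhood of $(\widehat P,\Th)$ of radius $1/\poly(\kappa)$. Its first two derivatives are then bounded by $\poly(\kappa)$ on the neighborhood of half that radius. Its derivative in $P$ at the center is $X\mapsto M^\top XM$. The inverse $\mathcal L$ of $X\mapsto X-M^\top XM$ has norm at most $\sum_t\|M^t\|^2\le\|Q^{-1}\|\Tr\widehat P\le\kappa^2$.

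For $\Theta$ in a complex ball of radius $1/\poly(\kappa)$ around $\Th$, the map
\[
X\mapsto\mathcal L\big(\mathcal R(\widehat P+X,\Theta)-\widehat P-M^\top XM\big)
\]
is therefore a contraction of a ball around $0$ of radius $1/\poly(\kappa)<1/\kappa$. Its fixed point is holomorphic in $\Theta$, as a uniform limit of iterates. For real $\Theta$ the fixed point is real and symmetric, and $\widehat P+X\succ0$. Thus $\widehat P+X=P(\Theta)$. Cauchy's estimates give the claim.
\end{proof}

\subsection{Proof of part (a)}

The set $\cC$ has radius at most $\sqrt3\,\kappa T^{-\alpha/2}$. By Lemma~\ref{lem:taylor}, $J$ differs on $\cC$ from its quadratic Taylor polynomial by at most $\poly(\kappa)T^{-3\alpha/2}$. Since $\alpha>1/3$, this is at most $T^{-1/2}/4$ once $T\ge\kappa^a$ with $a$ large. The coefficients of the polynomial can be computed to the required accuracy from one Riccati equation and polynomially many Lyapunov equations. A quadratic function, convex or not, can be minimized over an ellipsoid to accuracy $\delta$ in time polynomial in the input length and $\log(1/\delta)$ \cite{ye92}. This proves (a). \qed

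\subsection{Proof of part (b)}

We reduce from computing the clique number $\omega$ of a graph with at least one edge. Encoding $\omega$ in a cubic form on a sphere is an idea of Nesterov \cite{nesterov03}. Our task is to realize such a form as a Taylor coefficient of $J$.

\paragraph{The instance.} Label the vertices and the edges by integers in $[0,q)$, where $q\ge2$ is the larger of their numbers. Let $D=10q^3$ and $n=10D$, and index coordinates modulo $n$. For vertices $i,j$ and edges $e$, define the positions
\[
\mathsf x_i=D+i,\qquad\mathsf y_j=3D+qj,\qquad\mathsf z_e=-q^2e .
\]
Let $\Pi$ be the projection onto these coordinates. Each position is within $q^3$ of $D$, $3D$ or $0$. For positions $l_1,l_2,l_3$, the index $l_2+l_3-l_1$ can thus lie in $[4D,4D+q^3)$ only if $l_1=\mathsf z_e$ and $\{l_2,l_3\}=\{\mathsf x_i,\mathsf y_j\}$ for some $i,j,e$. It then equals $4D+i+qj+q^2e$, which determines $(i,j,e)$.

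Let $\rho=1-1/n$, let $U$ be the cyclic shift $e_l\mapsto e_{l+1}$, and put
\[
\theta(l)=\sum_{t\ge0,\ t\equiv l\ (\mathrm{mod}\ n)}\rho^{2t}\ \ge\ \rho^{2n}\ \ge\ \frac1{16}.
\]
For each ordered pair $(i,j)$ such that $e=\{i,j\}$ is an edge, set
\[
\hat b_{4D+i+qj+q^2e}=\frac1{n\big(\theta(\mathsf z_e-\mathsf x_i)+\theta(\mathsf z_e-\mathsf y_j)\big)} .
\]
All other entries of $\hat b$ are zero. Then $\Pi\hat b=0$ and $\|\hat b\|^2\le128q/n^2\le1/(2n)$. Define
\begin{gather*}
M=\rho U,\qquad\widehat P=I+\Pi/n,\qquad\widehat K=-\hat b^\top M,\qquad\Th=[\,M-\hat b\widehat K\quad\hat b\,],\\
Q=\widehat P-M^\top\widehat PM-\widehat K^\top\widehat K,\qquad R=1 .
\end{gather*}
Since $\rho^2(1+1/n)\le1-1/n$, we have $I/(2n)\preceq Q\preceq2I$. The definition of $Q$ and the identity $\widehat K+\hat b^\top\widehat PM=0$ show that $P(\Th)=\widehat P$, with optimal gain $\widehat K$. Also, $\|\widehat A\|=\|(I+\hat b\hat b^\top)M\|\le1-1/(2n)$. We may take $\kappa=2n$ and $\beta=1$.

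Let $T$ be a large fixed power of $\kappa$ for which $\varrho=T^{-\alpha/2}$ is rational, and let $Z$ be as in the theorem. If $\Sigma\succeq I$ is the stationary state covariance, then for $\Delta=[\Delta_A\ \gamma]$,
\[
\Tr(\Delta Z\Delta^\top)=T\,\|(\Delta_A+\gamma\widehat K)\Sigma^{1/2}\|_F^2+T^\alpha\|\gamma\|^2 .
\]
As $\|\widehat K\|\le1$, this gives $\lambda_{\min}(Z)\ge T^\alpha/3$, and so $\|A\|<1$ throughout $\cC$. It also shows that $\cC$ contains the systems
\[
\Theta_\gamma=\Th+\gamma\,[-\widehat K\ \ 1],\qquad\|\gamma\|\le\varrho,
\]
and that each point of $\cC$ is within $T^{-1/2}$ of one of them. From now on, $O(\cdot)$ hides polynomials in $n$ that do not depend on $T$.

\paragraph{Expansion of the cost.} Write $b=\hat b+\gamma$, $\zeta=\widehat P\gamma$ and $P(\Theta_\gamma)=\widehat P+X$. Substitute $u=\widehat Kx+u'$ in the Bellman equation. The next state becomes $Mx+bu'$, and minimizing over $u'$ gives
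\[
X=M^\top XM-\frac{M^\top gg^\top M}{1+b^\top(\widehat P+X)b},\qquad g=\zeta+Xb .
\]
Equivalently,
\begin{equation}\label{eq:X}
X=-\frac{\sum_{t\ge1}(M^t)^\top gg^\top M^t}{1+b^\top(\widehat P+X)b}.
\end{equation}
Lemma~\ref{lem:taylor} gives $X=O(\varrho)$, and then \eqref{eq:X} gives $X=O(\varrho^2)$. Let $\psi=1+\|\hat b\|^2$ and $\chi=\rho^2/(1-\rho^2)$. The denominator in \eqref{eq:X} is $\psi+2\zeta^\top\hat b+O(\varrho^2)$. The numerator has trace $\chi\|g\|^2$, where
\[
\|g\|^2=\|\zeta\|^2-\frac2\psi\sum_{t\ge1}\rho^{2t}(\zeta^\top U^t\zeta)(\zeta^\top U^t\hat b)+O(\varrho^4).
\]
Therefore
\begin{equation}\label{eq:expand}
J(\Theta_\gamma)=\Tr\widehat P-\frac\chi\psi\|\zeta\|^2+\frac{2\chi}{\psi^2}\varphi(\zeta)+O(\varrho^4),
\end{equation}
with the cubic form
\[
\varphi(\zeta)=\sum_{t\ge0}\rho^{2t}(\zeta^\top U^t\zeta)(\zeta^\top U^t\hat b)=\sum_{l_1,l_2,l_3}\theta(l_1-l_2)\,\hat b_{l_2+l_3-l_1}\,\zeta_{l_1}\zeta_{l_2}\zeta_{l_3}.
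\]

\paragraph{The cubic form.} Let $\zeta$ lie in the range of $\Pi$, with entries $x_i,y_j,z_e$ at the positions $\mathsf x_i,\mathsf y_j,\mathsf z_e$. By the choice of $\hat b$,
\[
\varphi(\zeta)=\frac1n\sum_{e=\{i,j\}}z_e(x_iy_j+x_jy_i).
\]
For fixed $z$, the sum is a symmetric bilinear form in $x$ and $y$. Its maximum over unit vectors is thus attained at $y=\pm x$. Maximizing over unit $z$ then gives $2(\sum_ex_i^2x_j^2)^{1/2}$. The Motzkin--Straus theorem \cite{ms65} states that the maximum of $\sum_ex_i^2x_j^2$ over unit $x$ is $(1-1/\omega)/2$. The largest value of $\|x\|\|y\|\|z\|$ on the unit ball is $3^{-3/2}$. Hence the maximum of $\varphi$ on the unit ball of the range of $\Pi$ is
\[
\varphi_\star=\frac1n\sqrt{\frac2{27}\Big(1-\frac1\omega\Big)},
\]
and its minimum is $-\varphi_\star$.

\paragraph{The optimal value.} Let $\lambda=1+1/n$ and $\gamma_\perp=(I-\Pi)\gamma$. For $\|\gamma\|\le\varrho$,
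\[
\|\zeta\|^2\le\lambda^2\varrho^2-\frac2n\|\gamma_\perp\|^2,\qquad\varphi(\zeta)\ge-\lambda^3\varrho^3\varphi_\star-O(\varrho^2\|\gamma_\perp\|).
\]
Insert these bounds in \eqref{eq:expand}. After completing the square, the terms in $\|\gamma_\perp\|$ contribute at least $-O(\varrho^4)$. Both bounds are equalities when $\gamma$ is $\varrho$ times a unit minimizer of $\varphi$ in the range of $\Pi$. Lemma~\ref{lem:taylor} with $j=0$ handles the remaining points of $\cC$, and we obtain
\[
\min_{\cC}J=\Tr\widehat P-\frac{\chi\lambda^2}\psi\varrho^2-\frac{2\chi\lambda^3}{\psi^2}\varphi_\star\varrho^3+O(\varrho^4+T^{-1/2}).
\]
The values of the third term for different $\omega\le q$ are at least $\varrho^3/\poly(n)$ apart. Relative to $\varrho^3$, the error term is $O(T^{-\alpha/2}+T^{-(1-3\alpha)/2})$. Since $0<\alpha<1/3$, the error is less than a quarter of the spacing when $T$ is a sufficiently large power of $\kappa$. Evaluating $J$ at any solution of \eqref{eq:ofu} therefore determines $\omega$. \qed

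\end{document}
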